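\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}

\title{On a Gap between Optimal and Polynomial Cleaning\\ of Cross-Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of a symmetric cross-covariance matrix from $T$ Gaussian observations of two $N$-dimensional series, when the population is known up to a rotation and $N/T\to q$. For one series, optimal cleaning is achieved by a fixed function of the sample matrix. We show that this can fail completely for two. For every $1<q<3/2$ and $\varepsilon>0$ we give a population, built from two matrices of fixed size, for which the optimal relative error is asymptotically at most $\varepsilon$, while that of every polynomial of degree $o(N^{1/3})$ in the data is at least $1-\varepsilon$. The conditional expectation of free probability is therefore not always the optimal estimator. For an explicit family of $k$ series with commuting covariances, in the limit of strong signal and large $k$, we find both thresholds: polynomials succeed up to $q=1$, and unrestricted estimators up to $q=2$.
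\end{abstract}

The cleaning of large covariance matrices is one of the best understood applications of Random Matrix Theory. Let $X$ be an $N\times T$ matrix whose columns are independent centred Gaussian vectors with covariance $C$, let $E=XX^\top/T$, and let $N,T\to\infty$ with $N/T\to q$. If no direction is preferred, an estimator of $C$ should rotate with the data. It then has the eigenvectors of $E$, and only its eigenvalues remain to be chosen.

What is the best choice? Ledoit and P\'ech\'e \cite{LP} found that a non-zero eigenvalue $\lambda$ should be replaced by
\begin{equation}\label{LP}
\xi(\lambda)=\frac{\lambda}{|1-q+q\lambda G(\lambda-i0)|^2},
\end{equation}
where $G$ is the limiting Stieltjes transform of $E$. This formula belongs to free probability, and has counterparts for other noise models \cite{BABP}. The estimator is a fixed function of $E$, so it can be approximated by polynomials whose degree does not depend on $N$. For additive noise, this point of view is developed by Semerjian \cite{Sem}.

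Now take two jointly Gaussian centred series, with independent observations $(x^t,y^t)$ such that
\begin{equation}
\E[x^tx^{t\top}]=\E[y^ty^{t\top}]=C,\qquad \E[x^ty^{t\top}]=K=K^\top .
\end{equation}
The sample version of $K$ is $F=(XY^\top+YX^\top)/2T$. Its spectrum for $C=I$ and $K=cI$ was computed by Bouchaud and Potters \cite{BP}. For a general $K$ one would like to clean $F$. An estimator that rotates with the data need no longer keep the eigenvectors of $F$, since it can also use $XX^\top$ and $YY^\top$.\footnote{The singular values of $XY^\top/T$ are cleaned in \cite{BBP}, where the cleaning of its singular vectors is raised as an open problem. Signals of low rank seen through several matrices are studied in \cite{DHL,YSL,Ag}.} Free probability suggests what should replace \eqref{LP}: the best approximation of $K$ by non-commutative functions of the sample matrices, i.e.\ its free conditional expectation. For multi-matrix models with uniformly convex potentials, classical conditional expectations do converge to free ones \cite{Jekel}. We show in this note that the free answer can nevertheless be as far from optimal as possible.

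Fix a pair $(C_0,K_0)$ and let $C=OC_0O^\top$, $K=OK_0O^\top$, where $O$ is Haar distributed on $O(N)$. The relative error of an estimator $\Xi=\Xi(X,Y)$ is
\begin{equation}\label{risk}
\cR(\Xi)=\frac{\E\|\Xi-K\|^2}{\E\|K-\E K\|^2},
\end{equation}
where $\|\cdot\|$ is the Euclidean norm of a matrix or tensor. Ignoring the data gives $\cR=1$. Let $\cR_{\rm opt}$ be the minimum over all estimators. It is attained by the posterior mean, which rotates with the data, so it is also the error of the best rotationally invariant estimator. Let $\cR_D$ be the minimum over estimators whose entries are polynomials of degree at most $D$ in the entries of $X$ and $Y$. Their coefficients may depend in any way on $N$, $T$, $C_0$ and $K_0$.

Our example, Model I, has three parameters: an integer $k$ and two numbers $\beta,\mu\in(0,1)$. With $N=km$ and $\mathbf 1=(1,\dots,1)^\top\in\R^k$, set
\begin{equation}\label{model}
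C_0+K_0=\Big(I_k-\frac{\beta}{k}\mathbf 1\mathbf 1^\top\Big)\otimes I_m,\qquad
C_0-K_0=\diag(\mu,\mu^2,\dots,\mu^k)\otimes I_m .
\end{equation}
All limits are taken as $m\to\infty$ and $N/T\to q$, with the parameters fixed.

\begin{theorem}\label{two}
Let $1<q<3/2$ and $\varepsilon>0$. Fix $\beta$ close enough to $1$, then a large enough multiple $k$ of $3$, then a small enough $\mu$. In Model I, for every sequence $D=o(N^{1/3})$,
\begin{equation}
\limsup \cR_{\rm opt}\le\varepsilon,\qquad \liminf\cR_D\ge1-\varepsilon .
\end{equation}
\end{theorem}

The second bound covers every estimator obtained from $XX^\top/T$, $XY^\top/T$, $YX^\top/T$ and $YY^\top/T$ by a fixed number of sums, products, normalised traces and continuous functions of polynomial growth applied to symmetric matrices. Indeed, the operator norms of these matrices are bounded up to exponential tails, so Weierstrass's theorem approximates any such estimator by polynomials of bounded degree. For the same reason the free conditional expectation of $K$ has relative error at least $1-\varepsilon$. It is thus not the limit of the classical one. Since $(C_0,K_0)$ is known, the obstruction lies entirely in the rotation.

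With more series the same thing happens for commuting covariances, and we can locate both ends of the gap. In Model II we observe $T$ samples of each of $k$ independent centred Gaussian series, with covariances
\begin{equation}
C_j=I_N-\beta W_jW_j^\top,\qquad j=1,\dots,k,
\end{equation}
where $W_j$ is the $j$-th group of $m$ columns of the Haar matrix $O$. This is an instance of common principal components, or joint diagonalisation \cite{Flury}. The error is \eqref{risk}, with the list $(C_1,\dots,C_k)$ in place of $K$.

\begin{theorem}\label{many}
Let $q>0$, $q\ne1,2$, and $\varepsilon>0$. Fix $\beta$ close enough to $1$, then $k$ large enough. In Model II:
\begin{enumerate}
\item For $q<1$, there is a fixed $D$ with $\limsup\cR_D\le\varepsilon$.
\item For $1<q<2$, one has $\limsup\cR_{\rm opt}\le\varepsilon$, but $\liminf\cR_D\ge1-\varepsilon$ for every $D=o(N^{1/3})$.
\item For $q>2$, one has $\liminf\cR_{\rm opt}\ge1-\varepsilon$.
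\end{enumerate}
\end{theorem}

The two thresholds can be guessed by counting. When $\beta=1$ the data give $NT$ linear equations for $O$. Linear algebra needs about $N^2$ equations, whereas the orthogonal group has dimension about $N^2/2$.

The idea of hiding a constrained vector in the kernel of a sample covariance matrix comes from \cite{PWBM,BKW}, where the signal has rank one and discrete entries; see \cite{BBKMW} for fixed higher rank. Here nothing is discrete or sparse, the rank is proportional to $N$, and $k$ stays fixed while the degree grows. The data are then easy to distinguish from white noise, so lower bounds for detection do not apply. We adapt instead the cumulant method of Schramm and Wein \cite{SW}. The main step is a bound on the cumulants of the signal with the right exponential rate.

\medskip
We treat the two models together. In both, there is a $p\times T$ data matrix $Z$ whose columns have covariance
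\begin{equation}
\Sigma=I_p-\beta P,\qquad P=WW^\top,\qquad W^\top W=I_r .
\end{equation}
In Model I, $Z=(X+Y)/\sqrt2$, $p=N$, $r=m$ and $W=k^{-1/2}O(\mathbf 1\otimes I_m)$. The remaining data $Z^-=(X-Y)/\sqrt2$ are independent of $Z$ given $O$, with covariance $B=C-K$. In Model II we stack the $k$ series, so that $p=kN$, $r=N$ and $W=W_1\oplus\dots\oplus W_k$.

In Model I we have $2K=I-\beta P-B$ and $\|B\|=O(\mu\sqrt m)$. In either model, an affine change therefore turns $\Xi$ into an estimator $f$ of $P$ such that, for $\beta\ge1/2$,
\begin{equation}
\cR(\Xi)^{1/2}=\big(1+O(k^{-1}+\mu)\big)\big(\E\|f-P\|^2/r\big)^{1/2}+O(\mu),
\end{equation}
with $\mu=0$ in Model II. It is enough to prove the theorems for the error $\E\|f-P\|^2/r$.

We begin with the bound on polynomials. For a pairing $\pi$ of $2n$ slots, let $v_\pi\in(\R^d)^{\otimes2n}$ be the tensor whose entry is $1$ when paired indices agree and $0$ otherwise. Let $\iota$ be the pairing that joins the two indices of each factor in a tensor product of $n$ matrices. The product $\langle v_\pi,v_{\pi'}\rangle$ is $d$ raised to the number of loops of $\pi\cup\pi'$. Wick's formula for the moments of a $\chi^2_d$ variable gives
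\begin{equation}\label{gram}
\sum_{\pi'}\langle v_\pi,v_{\pi'}\rangle=d(d+2)\cdots(d+2n-2)\le(d+2n)^n .
\end{equation}
Let $\kappa_n\in(\R^p)^{\otimes2n}$ be the tensor of joint cumulants of order $n$ of the entries of $P$.

\begin{lemma}\label{lowdeg}
Let $P$ be a random orthogonal projection of rank $r$ such that $\|\E P^{\otimes j}\|_{\op}\le\eta^j$ for $j\le D$. Every matrix-valued polynomial $f(Z)$ of degree at most $D$ satisfies
\begin{equation}
\E\|f-P\|^2\ge r-\sum_{0\le j\le D/2}\frac{\sigma^j}{j!}\|\kappa_{j+1}\|^2,\qquad
\sigma=\frac{T+D}{2}\Big(1+\frac{\eta}{1-\beta}\Big)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Consider first one entry of $f$. Its mean at covariance $\Sigma$ is a polynomial $g(\Sigma)$ of degree at most $D/2$. Fix $\Sigma$ and write this entry as $h(\Gamma)$, where $Z=\Sigma^{1/2}\Gamma$ and $\Gamma$ is standard Gaussian. By the heat equation, a derivative in $\Sigma$ acts as half the Hessian in the $t$-th column of $Z$, summed over $t$. Hence, for $H\in(\R^p)^{\otimes2j}$,
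\[
\big\langle H,(\Sigma^{1/2})^{\otimes2j}\nabla^jg\big\rangle=2^{-j}\big\langle H\otimes v_\iota,\E\nabla^{2j}h\big\rangle,
\]
where $v_\iota$ is taken in dimension $T$. The last tensor is symmetric, so we may average $H\otimes v_\iota$ over the permutations of the $2j$ slots. Each pairing is the image of $\iota$ under $2^jj!$ permutations. By \eqref{gram}, the squared norm of this average is at most $\|H\|^2\,2^jj!\,(T+D)^j/(2j)!$. The Hermite expansion $\E h^2=\sum_n\|\E\nabla^nh\|^2/n!$ now gives
\begin{equation}\label{bessel}
\E h^2\ge\sum_j\frac1{j!}\Big(\frac2{T+D}\Big)^j\big\langle\nabla^jg,\Sigma^{\otimes2j}\nabla^jg\big\rangle .
\end{equation}

Next we average over $P$. By Cauchy--Schwarz,
\[
\|\E\nabla^jg\|^2\le\big\|\E(\Sigma^{-1})^{\otimes2j}\big\|_{\op}\;\E\big\langle\nabla^jg,\Sigma^{\otimes2j}\nabla^jg\big\rangle .
\]
Expanding the tensor power of $\Sigma^{-1}=I+\frac{\beta}{1-\beta}P$ bounds the operator norm by $(1+\eta/(1-\beta))^{2j}$. Summing \eqref{bessel} over the entries $(a,b)$ of $f$, we get
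\begin{equation}\label{norm}
\E\|f\|^2\ge\sum_{a,b}\sum_j\frac{\sigma^{-j}}{j!}\|\E\nabla^jg_{ab}\|^2 .
\end{equation}
On the other hand, the cumulant expansion, which is exact for polynomials, reads
\[
\E[P_{ab}\,g_{ab}(\Sigma)]=\sum_{j\le D/2}\frac{(-\beta)^j}{j!}\big\langle\kappa_{j+1}(ab,\cdot),\E\nabla^jg_{ab}\big\rangle .
\]
With \eqref{norm} this gives $(\E\langle P,f\rangle)^2\le\E\|f\|^2\sum_{j\le D/2}\sigma^j\|\kappa_{j+1}\|^2/j!$. Expanding $\|f-P\|^2$ finishes the proof.
\end{proof}

In Model I we apply this lemma after revealing part of the rotation. Write $O=O_0\diag(O_1,\dots,O_k)$, with independent Haar matrices $O_0\in O(N)$ and $O_i\in O(m)$. Condition on $O_0$ and change basis so that $O_0=I$. Then $B$ is deterministic and $Z^-$ is independent of $(P,Z)$, so we may condition on $Z^-$ too. What remains is a polynomial in $Z$, and $P$ has blocks $O_iO_j^\top/k$. We use this law of $P$ until \eqref{hard}.

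To check the hypothesis of Lemma \ref{lowdeg}, let $P'$ be an independent copy of $P$. Since $(\E P^{\otimes j})^2=\E(PP')^{\otimes j}$, we have $\|\E P^{\otimes j}\|_{\op}^2\le\E\|PP'\|_{\op}^j$. In Model I, $\|PP'\|_{\op}$ is the norm of an average of $k$ independent Haar matrices of size $m$. In Model II it is the largest norm among the $k$ diagonal blocks of a Haar matrix of size $N$. Each of these $m\times m$ matrices $R$ satisfies $\E e^{t\,a^\top Rb}\le e^{t^2/2N}$ for unit vectors $a,b$. A union bound over two $1/4$-nets of size $9^m$ gives $\Prob(\|R\|_{\op}>7/\sqrt k)\le e^{-m}$. As $\|PP'\|_{\op}\le1$, the hypothesis holds for $D=o(m)$ and large $m$ with
\begin{equation}\label{eta}
\eta=4k^{-1/4}.
\end{equation}

\begin{lemma}\label{cumul}
Let $0<\alpha\le1$, and let $k$ be large enough in terms of $\alpha$. In both models, if $D=o(m^{1/3})$ and $m$ is large, then for all $n\le D+1$,
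\begin{equation}
\|\kappa_n\|^2\le\frac rk\,n!\,\Big(\frac2N\Big)^{n-1}(1+\alpha)^{7n}.
\end{equation}
\end{lemma}

\begin{proof}
We recall the orthogonal Weingarten formula. For a Haar matrix of size $d>2n$, one has $\E O^{\otimes2n}=\sum_{\pi,\pi'}\mathrm{Wg}(\pi,\pi')\,v_\pi v_{\pi'}^\top$ \cite{CS}. Given $\pi$, rename the slots so that $\pi=\{\{1,2\},\dots,\{2n-1,2n\}\}$. We do this by listing the pairs in the order of their smaller elements, smaller element first. Then \cite{ZJ,Mat}
\begin{equation}\label{JM}
\sum_{\pi'}\mathrm{Wg}(\pi,\pi')\,\pi'=\prod_{l=1}^n\Big(d+\sum_{i\le2l-2}(i\;\,2l-1)\Big)^{-1}\pi ,
\end{equation}
where transpositions act on pairings and the $n$ factors commute. Call $l$ the level of $(i\;\,2l-1)$. A \emph{word} is a sequence $w=t_1\cdots t_s$ of such transpositions with non-increasing levels, and $|w|=s$. The right side of \eqref{JM} is the absolutely convergent sum $d^{-n}\sum_w(-d)^{-|w|}\,w\pi$.

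Let $\ell$ and $\ell'$ be the numbers of loops of $\pi\cup\iota$ and of $w\pi\cup\iota$. In both models we obtain
\begin{equation}\label{words}
\E P^{\otimes n}=N^{-n}\sum_{\pi}\sum_{\chi}\Big(\sum_{w\text{ compatible with }\chi}(-d)^{-|w|}m^{\ell'}\Big)v_{\pi,\chi}.
\end{equation}
Here $\chi$ is a colouring with $k$ colours, and $v_{\pi,\chi}$ is a copy of $v_\pi$ placed in the block of $(\R^p)^{\otimes2n}$ specified by $\chi$. More precisely:
\begin{enumerate}
\item In Model I, $d=m$ and $\chi$ colours the pairs of $\pi$. We apply \eqref{JM} to each $O_i$ separately, so $w$ is compatible with $\chi$ when each of its transpositions exchanges slots of the same colour.
\item In Model II, $d=N$ and $\chi$ colours the pairs of $\iota$. The word is compatible when the colour is constant on each loop of $w\pi\cup\iota$.
\end{enumerate}

Call $w$ connected if $\pi$, $\iota$ and the transpositions of $w$ connect all the slots. Since levels are ordered, a word is determined by its restrictions to its connected components. The weight and the compatibility condition factorise over these components, and our numbering of slots is consistent with restriction. Splitting \eqref{words} into components thus gives the relation between moments and cumulants. It follows that $\kappa_n$ is \eqref{words} restricted to connected words.\footnote{For the Harish-Chandra--Itzykson--Zuber integral this is the expansion in monotone Hurwitz numbers of \cite{GGN}.}

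Apply $t_1,t_2,\dots$ successively to $\iota$, and follow the loops that it forms with $\pi$. Their final number is $\ell'$. Each step cuts a loop in two, keeps the loops unchanged in number and length, or joins two loops. Let $a$, $b$ and $e$ count the steps of these three kinds, so that $|w|=a+b+e$ and $\ell'=\ell+a-e$. A transposition that links two previously unconnected parts is a join. A connected word therefore has
\begin{equation}\label{joins}
e\ge\ell-1 .
\end{equation}

We now bound the Euclidean norm, over $\chi$, of the coefficient contributed by one connected word. Put $\zeta=\sqrt k/m$. In Model II there are $k^{\ell'}$ compatible colourings. By \eqref{joins} the norm is
\[
N^{-|w|}(m\sqrt k)^{\ell'}\le m\sqrt k\;k^{-a/2}\zeta^{\,b+e}.
\]
In Model I there are $k^{\nu}$ compatible colourings, where $\nu$ is the number of classes into which the transpositions group the pairs of $\pi$. The union $\pi\cup w\pi$ has at least $\nu$ loops, so $w\pi$ can be reached from $\pi$ by at most $n-\nu$ transpositions. Hence $\ell'-\ell\le n-\nu$, and the norm is at most
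\[
m^{\ell'-|w|}k^{(n-a+e)/2}\le m\,k^{n/2}\;k^{-a/2}\zeta^{\,b+e}.
\]

It remains to bound $\Phi(\iota)=\sum_wk^{-a/2}\zeta^{\,b+e}$, where the sum is now over all words. After the renaming, $\iota$ is an arbitrary pairing. Define the length of a loop as the number of pairs of $\pi$ on it, and set
\[
\psi(l)=\frac{(1+\alpha)^{3l}}{(1+\alpha l)^2},\qquad
\Psi(\iota)=\prod_{\text{loops of }\pi\cup\iota}\psi(\text{length}).
\]
We claim that $\Phi\le\Psi$. Let $l$ be the length of the loop through the last pair of $\pi$, and split the words according to how they start.

If $w$ has no transposition of level $n$, the last pair of $\pi$ is never touched and can be contracted. This replaces $n$ by $n-1$, preserves the kind of each step, and multiplies $\Psi$ by $\psi(l-1)/\psi(l)\le1/(1+\alpha)$. Otherwise $w$ consists of one of the $2n-2$ transpositions of level $n$, followed by an arbitrary word. Exactly $l-1$ of these transpositions are cuts, with resulting lengths $(j,l-j)$ for $1\le j<l$, and
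\[
\sum_{j=1}^{l-1}\frac{\psi(j)\psi(l-j)}{\psi(l)}\le\sum_{j=1}^{l-1}\Big(\frac1{1+\alpha j}+\frac1{1+\alpha(l-j)}\Big)^2\le\frac4\alpha .
\]
Each of the others multiplies $\Psi$ by at most $(n+1)^2$. Under our assumptions,
\[
\frac1{1+\alpha}+\frac4{\alpha\sqrt k}+2n(n+1)^2\zeta\le1 .
\]
Induction on $n+s$, for the sums restricted to $|w|\le s$, now gives $\Phi\le\Psi\le(1+\alpha)^{3n}$.

Finally, different blocks are orthogonal, and within a block the Gram matrix of the $v_\pi$ has operator norm at most $(d+2n)^n\le d^n(1+\alpha)^n$, by \eqref{gram}. There are $(2n-1)!!\le2^{n-1}n!$ pairings. In both models this gives $\|\kappa_n\|^2\le N^{-n}\,2^{n-1}n!\,mr\,(1+\alpha)^{7n}$, which is the claim.
\end{proof}

Let $q>1$ and $\beta<1$. Choose $\alpha$ with $(1+\alpha)^{10}<q$. Then choose $k$ so large that Lemma \ref{cumul} applies and that $\eta/(1-\beta)\le\alpha$ in \eqref{eta}. For large $m$ we have $2\sigma(1+\alpha)^7/N\le1/(1+\alpha)$, and the two lemmas give
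\begin{equation}\label{hard}
\frac{\E\|f-P\|^2}{r}\ge1-\frac{(1+\alpha)^7}{k}\sum_{j\ge0}\frac{j+1}{(1+\alpha)^j}
\end{equation}
for every polynomial of degree $D=o(N^{1/3})$. Since $\alpha$ depends only on $q$, this proves the lower bounds on $\cR_D$ in both theorems.

\medskip
We turn to unrestricted estimators. By invariance we may work in the basis where $O=I$. Let $\cW$ be the orbit of $W$ under the following group, and attach to it a number $\theta$:
\[
\text{Model I: }\ O(m)^{2k/3}\times O(N/3),\quad\theta=\tfrac23;\qquad\quad
\text{Model II: }\ I_k\otimes O(N),\quad\theta=\tfrac12 .
\]
For $W'\in\cW$ put $P'=W'W'^\top$ and $M=W'^\top(I-P)W'$. Then $0\le M\le I_r$ and $2\tr M=\|P'-P\|^2$. In the next two lemmas $W'$ is uniform on $\cW$. The letter $c_0$ denotes an absolute constant, which may change from line to line.

\begin{lemma}\label{BL}
In Model II, let $k>4$ and $T_1=N/2-2m$. Then $\E(\det M)^{-T_1/2}\le\exp\big(N^2\log k/4k\big)$.
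\end{lemma}

\begin{proof}
Suppose that each $f_j\ge0$ depends only on the span of the $j$-th group of columns of a Haar matrix. Then
\begin{equation}\label{CLL}
\E\prod_jf_j\le\prod_j(\E f_j^2)^{1/2}.
\end{equation}
This is the Brascamp--Lieb inequality of \cite{CLL,BCLM}, whose proof we recall. We may work on $SO(N)$ with smooth positive $f_j$. Let $L_{ab}$ generate the rotations of columns $a$ and $b$, let $\Delta=\sum_{a<b}L_{ab}^2$, and put $\phi_j=\log e^{t\Delta}f_j^2$. Integration by parts gives
\[
\frac{d}{dt}\E\,e^{\sum_j\phi_j/2}=\frac14\sum_{a<b}\E\,e^{\sum_j\phi_j/2}\Big[2\sum_j(L_{ab}\phi_j)^2-\Big(\sum_jL_{ab}\phi_j\Big)^2\Big].
\]
The heat flow preserves the invariances of $f_j$, so for each $a<b$ at most two of the $L_{ab}\phi_j$ are non-zero. The derivative is therefore non-negative, and comparing $t=0$ with $t=\infty$ gives \eqref{CLL}.

Now $M=M_1\oplus\dots\oplus M_k$, and $\det M_j$ is a Wilks statistic. It is a product of $m$ independent Beta$(x_a,y)$ variables, with $x_a=(N-m-a+1)/2$ and $y=m/2$ \cite{Muir}. Since $x_a+y\le N/2$ and $x_a-T_1\ge m+1/2$, each has a moment of order $-T_1$ equal to
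\[
\frac{\Gamma(x_a+y)}{\Gamma(x_a)}\,\frac{\Gamma(x_a-T_1)}{\Gamma(x_a-T_1+y)}\le\Big(\frac{N}{2m}\Big)^{y}\le k^{m/2}.
\]
Apply \eqref{CLL} to $f_j=(\det M_j)^{-T_1/2}$.
\end{proof}

This settles part 3 of Theorem \ref{many}. Let $\Lambda_P$ be the likelihood ratio of the data with respect to white noise, and let $\Lambda$ be its average over $P$. Writing $\E_0$ for the expectation under white noise, a Gaussian integral gives
\[
\E_0[\Lambda_P\Lambda_{P'}]=\det(I-\beta^2PP')^{-T/2}\le(\det M)^{-T/2}.
\]
Draw $P'$ from the posterior. The law of $(P,P',Z)$ has density $\Lambda_P\Lambda_{P'}/\Lambda$ with respect to two independent prior samples and white noise. Moreover $\Prob(\Lambda\le1/N)\le1/N$ and $\det M\le e^{-\tr PP'}$. For $T<T_1$ and $\delta>0$, Lemma \ref{BL} therefore gives
\[
\Prob(\tr PP'\ge\delta N)\le\frac1N+N\exp\Big(\frac{N^2\log k}{4k}-\frac{\delta N(T_1-T)}2\Big).
\]
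This tends to zero if $q>2$ and $k$ is large. The error of the posterior mean, which is $1-\E\tr PP'/N$, is then at least $1-\delta-o(1)$.

To recover $P$ when $T/N>\theta$ we need two volume estimates.

\begin{lemma}\label{volume}
In both models, for $k\ge6$, large $m$, $0<\rho<1$ and every $W''\in\cW$,
\begin{align}
\Prob(\|W'-W''\|_{\op}\le\rho)&\ge c_0^{-Nr}\rho^{\theta Nr},\label{ball}\\
\E\det(I+M/\rho^2)^{-\theta N/2}&\le c_0^{Nr}\rho^{(\theta-4/k)Nr}.\label{det}
\end{align}
\end{lemma}

\begin{proof}
In operator norm, $O(d)$ is covered by $(c_0/\rho)^{d^2/2}$ balls of radius $\rho$ \cite{Sz}. By volume comparison, the $d\times m$ matrices with orthonormal columns are covered by $(3/\rho)^{dm}$ such balls. Hence $\cW$ is covered by $c_0^{Nr}\rho^{-\theta Nr}$ balls centred in $\cW$. These all have the same measure, which proves \eqref{ball}.

The determinant in \eqref{det} is at least $1$, so we may replace the exponent $\theta N$ by a smaller one. In Model II we take $T_1$, bound the determinant below by $\rho^{-2N}\det M$, and use Lemma \ref{BL}.

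In Model I put $R=W^\top W'$. Approximate $R$ within $\rho$ by a point $R_0$ of a fixed net, and $M+\rho^2I$ within $\rho^2/2$ by a point $S\ge\rho^2I$ of another, both in operator norm. At most $(3/\rho)^{3m^2}$ pairs $(R_0,S)$ are needed. We have $M+\rho^2I\ge S/2$ and
\begin{equation}\label{event}
(W'-WR_0)^\top(W'-WR_0)=M+(R-R_0)^\top(R-R_0)\le2S .
\end{equation}
Fix $(R_0,S)$, and let $s_1\le\dots\le s_m$ be the eigenvalues of $S$, with eigenvectors $e_1,\dots,e_m$. On the event \eqref{event}, $\|W'e_a-WR_0e_a\|^2\le2s_a$ for every $a$.

Given $W'e_1,\dots,W'e_{a-1}$, the vector $W'e_a$ consists of independent uniform points on spheres. There are $2k/3$ spheres of radius $k^{-1/2}$ and dimension $m-a$, and one of radius $3^{-1/2}$ and dimension $N/3-a$. A uniform point $u$ on a unit sphere of dimension $d$ satisfies $\Prob(\|u-x\|\le t)\le(c_0t)^d$ for all $x$. Consequently $\E e^{-n\|u-x\|^2/s}\le c_0^ns^{d/2}$ whenever $d\le n$. Markov's inequality for $\exp(-N\|W'e_a-WR_0e_a\|^2/s_a)$ now bounds the conditional probability of the $a$-th constraint by
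\[
c_0^Ns_a^{d_a/2},\qquad d_a=\frac{2k}3(m-a)+\frac N3-a .
\]
The $d_a$ decrease and the $s_a$ increase. By Chebyshev's sum inequality, \eqref{event} has probability at most $c_0^{Nm}(\det S)^{\bar d/2}$, where the average $\bar d$ of the $d_a$ lies between $\theta N-m$ and $\theta N$. Summing over the nets, the powers of $\det S$ cancel:
\[
\E\det(I+M/\rho^2)^{-\bar d/2}\le c_0^{Nm}\rho^{m\bar d-3m^2}\le c_0^{Nm}\rho^{(\theta-4/k)Nm}.\qedhere
\]
\end{proof}

Suppose now that $1<q<1/\theta$. Fix $\delta>0$, and put $\rho=\sqrt{1-\beta}$, which we take below $\delta/2$. Consider the loss $L(W')=\|Z^\top W'\|$. With probability tending to one, $L(W)\le2\rho\sqrt{Nr}$ and each $N\times T$ block of $Z$ has operator norm at most $3\sqrt N$. On this event $L$ is $3\sqrt{Nr}$-Lipschitz for the operator norm (on block-diagonal matrices, in Model II). We claim that, with probability tending to one,
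\begin{equation}\label{unique}
\text{every }W''\in\cW\text{ with }L(W'')\le8\rho\sqrt{Nr}\text{ satisfies }\|W''W''^\top-P\|^2\le4\delta r .
\end{equation}

If some $W''$ violates this, the whole ball of radius $\rho$ around it lies in the set
\[
\mathcal S=\{W'\in\cW:\ L(W')\le11\rho\sqrt{Nr},\ \tr M\ge\delta r\},
\]
whose measure is then bounded below by \eqref{ball}. For a fixed $W'$, the rows of $Z^\top W'$ are independent Gaussian vectors with covariance $W'^\top\Sigma W'\ge M$. Markov's inequality for $e^{-L^2/2\rho^2}$ gives
\[
\Prob\big(L(W')\le11\rho\sqrt{Nr}\big)\le c_0^{Nr}\det(I+M/\rho^2)^{-T/2}.
\]
Since $1+x/\rho^2\ge\rho^{-2x}$ on $[0,1]$, the determinant is at least $\rho^{-2\delta r}$ when $\tr M\ge\delta r$. By \eqref{det}, the expected measure of $\mathcal S$ is at most $c_0^{Nr}\rho^{(\theta-4/k)Nr+\delta r(T-\theta N)}$. Dividing by \eqref{ball}, we find that \eqref{unique} fails with probability at most
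\[
o(1)+\big(c_0\,\rho^{\,\delta(T/N-\theta)-4/k}\big)^{Nr}.
\]
Choose $\rho$ with $c_0\rho^{\delta(1/q-\theta)/2}<1$, and then $k$ with $8/k<\delta(1/q-\theta)$. This proves the claim. Note that $\beta$ is chosen before $k$, as \eqref{hard} requires.

In Model II the set $\cW$ is known. Minimising $L$ over it gives a projection whose error is at most $4\delta+o(1)$. This completes part 2 of Theorem \ref{many}.

In Model I we must first learn $\cW$, and this is where the second series is used. If $\Pi_j$ is the spectral projection of $B$ for the eigenvalue $\mu^j$, then
\begin{equation}\label{orbit}
\cW=\{W':\ W'^\top W'=I_m,\ \ W'^\top\Pi_jW'=I_m/k\ \text{ for }j\le2k/3\}.
\end{equation}
Let $\widehat\Pi_j$ project on the $j$-th group of $m$ left singular vectors of $Z^-$, in decreasing order of singular values. Write $\Pi_{\le j}$ and $\widehat\Pi_{\le j}$ for the partial sums. By the standard bounds for Gaussian matrices, the following holds for all $j\le2k/3$ with probability tending to one. The $jm$-th singular value of $\Pi_{\le j}Z^-$, and hence that of $Z^-$, is at least $\frac12\mu^{j/2}(\sqrt T-\sqrt{2N/3})$, while $\|(I-\Pi_{\le j})Z^-\|_{\op}\le3\mu^{(j+1)/2}\sqrt N$. Taking the ratio,
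\[
\|\widehat\Pi_{\le j}-\Pi_{\le j}\|_{\op}=\|(I-\Pi_{\le j})\widehat\Pi_{\le j}\|_{\op}=O_q(\sqrt\mu).
\]
Let $\Pi_0$ and $\widehat\Pi_0$ project on the remaining $N/3$ dimensions, and let $Q$ be the orthogonal polar factor of $\sum_{0\le j\le2k/3}\widehat\Pi_j\Pi_j$. Then $Q\Pi_jQ^\top=\widehat\Pi_j$ for these $j$, and $\|Q-I\|_{\op}\le\rho$ if $\mu$ is small enough.

Replacing $\Pi_j$ by $\widehat\Pi_j$ in \eqref{orbit} gives the set $Q\cW$, which is a function of the data. Let $QW''$ minimise $L$ over it. Then $L(QW'')\le L(QW)\le5\rho\sqrt{Nr}$, so $L(W'')\le8\rho\sqrt{Nr}$. By \eqref{unique}, the projection on the range of $QW''$ is within $(2\sqrt\delta+2\rho)\sqrt r$ of $P$ with probability tending to one, and it is always within $\sqrt{2r}$. This completes the proof of Theorem \ref{two}.

Only part 1 of Theorem \ref{many} is left, and here ordinary eigenvalue cleaning suffices. Put $P_j=W_jW_j^\top$, so that $C_j^{1/2}=I-P_j+\rho P_j$. The sample covariance matrix of the $j$-th series is $E_j=C_j^{1/2}H_jC_j^{1/2}$, where $H_j$ is a white Wishart matrix. For $q<1$, outside an event of exponentially small probability, the spectrum of $H_j$ lies in $[\lambda_0,4]$ with $\lambda_0=(1-\sqrt q)^2/2$. The function $\phi(x)=(1-x/\lambda_0)_+$ then maps $(I-P_j)H_j(I-P_j)$ to $P_j$. A Lipschitz function acts on symmetric matrices with the same Lipschitz constant for the Euclidean norm, so
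\[
\|\phi(E_j)-P_j\|\le12\rho\sqrt m/\lambda_0 .
\]
Approximating $\phi$ on $[0,4]$ within $\rho/\sqrt k$ by a fixed polynomial gives an error $O_q(\rho^2)+o(1)$. This finishes the proof of Theorem \ref{many}.

\medskip
To conclude, the agreement between optimal cleaning and free probability expressed by \eqref{LP} does not extend to all populations with two or more series. A single unknown rotation can be enough to defeat every polynomial of degree $o(N^{1/3})$, and in our commuting model these polynomials need twice as many observations as the optimal estimator. The result concerns polynomials and their limits; it is evidence, but not a proof, that no efficient algorithm succeeds. Our populations have a large, though fixed, condition number. We do not know whether the value $3/2$ is sharp in Model I, nor whether a gap can occur for white series, $C=I$, with $K$ symmetric.

\begin{thebibliography}{99}

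\bibitem{LP} O. Ledoit and S. P\'ech\'e. Eigenvectors of some large sample covariance matrix ensembles. Probability Theory and Related Fields, 151:233--264, 2011.

\bibitem{BABP} J. Bun, R. Allez, J.-P. Bouchaud and M. Potters. Rotational invariant estimator for general noisy matrices. IEEE Transactions on Information Theory, 62:7475--7490, 2016.

\bibitem{Sem} G. Semerjian. Matrix denoising: Bayes-optimal estimators via low-degree polynomials. arXiv:2402.16719, 2024.

\bibitem{BP} J.-P. Bouchaud and M. Potters. On a generalisation of the Mar\v cenko-Pastur problem. arXiv:2009.07113, 2020.

\bibitem{BBP} F. Benaych-Georges, J.-P. Bouchaud and M. Potters. Optimal cleaning for singular values of cross-covariance matrices. arXiv:1901.05543, 2019.

\bibitem{DHL} H. Du, H. Hu and S. Lepsveridze. Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364, 2026.

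\bibitem{YSL} X. Yang, S. Sen and Y. M. Lu. Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894, 2026.

\bibitem{Ag} J. Agterberg. Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483, 2026.

\bibitem{Jekel} D. Jekel. Conditional expectation, entropy, and transport for convex Gibbs laws in free probability. International Mathematics Research Notices, 2022.

\bibitem{Flury} B. Flury. Common principal components in $k$ groups. Journal of the American Statistical Association, 79:892--898, 1984.

\bibitem{PWBM} A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra. Optimality and sub-optimality of PCA I: Spiked random matrix models. The Annals of Statistics, 46:2416--2451, 2018.

\bibitem{BKW} A. S. Bandeira, D. Kunisky and A. S. Wein. Computational hardness of certifying bounds on constrained PCA problems. Innovations in Theoretical Computer Science, 2020.

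\bibitem{BBKMW} A. S. Bandeira, J. Banks, D. Kunisky, C. Moore and A. S. Wein. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. Conference on Learning Theory, 2021.

\bibitem{SW} T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. The Annals of Statistics, 50:1833--1858, 2022.

\bibitem{CS} B. Collins and P. \'Sniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. Communications in Mathematical Physics, 264:773--795, 2006.

\bibitem{ZJ} P. Zinn-Justin. Jucys--Murphy elements and Weingarten matrices. Letters in Mathematical Physics, 91:119--127, 2010.

\bibitem{Mat} S. Matsumoto. Jucys--Murphy elements, orthogonal matrix integrals, and Jack measures. The Ramanujan Journal, 26:69--107, 2011.

\bibitem{GGN} I. P. Goulden, M. Guay-Paquet and J. Novak. Monotone Hurwitz numbers and the HCIZ integral. Annales Math\'ematiques Blaise Pascal, 21:71--89, 2014.

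\bibitem{CLL} E. A. Carlen, E. H. Lieb and M. Loss. A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. The Journal of Geometric Analysis, 14:487--520, 2004.

\bibitem{BCLM} F. Barthe, D. Cordero-Erausquin, M. Ledoux and B. Maurey. Correlation and Brascamp--Lieb inequalities for Markov semigroups. International Mathematics Research Notices, 2011.

\bibitem{Muir} R. J. Muirhead. Aspects of Multivariate Statistical Theory. Wiley, 1982.

\bibitem{Sz} S. J. Szarek. Metric entropy of homogeneous spaces. Banach Center Publications, 43:395--410, 1998.

\end{thebibliography}
\end{document}
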